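\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nb}{\mathcal{N}}

\begin{document}

\title{\bf Root-$N$ Estimation of Count-Exposure Spillovers from Dyadic Networks with Confounded Links and Rare, Unconfounded Adoption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When adoption is rare and units have many ties, the precision of inverse probability weighting for spillover effects is set by the number of adopters, which is far below the number of units $N$. We show that the root-$N$ rate can be recovered without estimating a formation model, without unconfounded ties and without an outcome model. We assume that outcomes depend on own adoption and the number of adopting neighbors, and that adoption is independent across units, with known probabilities, given the network and the potential outcomes. Each weight is multiplied by a correction that depends on the adoption of non-neighbors and is tuned to the observed network by convex optimization. The estimator is exactly unbiased. Suppose that links are independent with unknown probabilities at most $\bar p\le 1/16$, that expected degrees have a common order $\lambda$ exceeding a multiple of $\log N$, and that adoption probabilities are of order $1/\lambda$. Then, with high probability over the network, the variance at any fixed exposure level is $O\{(1+\lambda e^{-c/\bar p})/N\}$ for all bounded potential outcomes, including those that depend on the realized ties. A lower bound of the same form shows that $\bar p\asymp1/\log\lambda$ is the threshold for root-$N$ estimation over this class. If link probabilities are $O(\lambda/N)$, a multiple of $\log N$ expected adopters suffices. For a common adoption probability of any size, we also prove a variance inequality for every linear estimand over attainable exposures, on every network without isolated units.
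\end{abstract}

\noindent{\it Keywords:} Causal Inference, Design-Based Inference, Interference, Latent Homophily, Minimax Rate, Network Formation

\section{Introduction}

Studies of spillovers ask how a unit's outcome changes with the number of its neighbors who adopt a treatment. Social networks make this difficult in two ways. Ties form on characteristics, often unobserved, that also affect outcomes \citep{shalizi}. And one adopter exposes all of her neighbors at once, so exposures are dependent and a large network can carry little information.

\citet{liu} sets out two responses. One can condition on the realized network and weight by the probability of exposure given the ties \citep{aronow,forastiere}. This tolerates any dependence between ties and outcomes. Or one can regard the ties as part of the assignment and average the propensity score over a formation model. \citet{liu} shows that averaging can lower the variance, at the price of a correct formation model and of ties that are unconfounded given covariates. That paper's theory covers bounded group sizes and, in outline, bounded expected degrees. Its application has high degrees, few adopters and latent attributes that appear to drive both ties and outcomes, and the paper notes that none of its results covers this case.

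We study this case, keeping the assumption that adoption is unconfounded and independent across units. With degrees of order $\lambda$ and adoption probabilities of order $1/\lambda$, the usual weights have worst-case variance of order at least $\lambda/N$. The randomness of tie formation suggests that $1/N$ might be possible, because under dyadic formation the exposures of non-adopters are independent given the set of adopters. The question is whether an analyst can benefit from that randomness if she does not know the link probabilities and is unwilling to assume that ties are unrelated to outcomes.

She can. Our main result, Theorem~\ref{thm:main}, gives an estimator of the spillover effect that is exactly unbiased given the network. Its variance is at most a constant times
\[
\frac{1+\lambda e^{-c/\bar p}}{N}
\]
for all bounded potential outcomes, on all but a fraction $1/N$ of the networks drawn from a dyadic model. Here $\bar p\le1/16$ bounds the link probabilities, and expected degrees must be comparable and at least a multiple of $\log N$. The link probabilities are otherwise free. They may have $N(N-1)/2$ unrelated values, so they need not be estimable. Over this class the bound cannot be improved except in its constants. The cost of dependence between exposures is therefore governed by how predictable individual ties are, and it disappears from the rate once $\bar p$ is below a constant over $\log\lambda$.

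What is new is how the formation process is used. We multiply each unit's weight by a mean-one function of the adoption of its \emph{non-neighbors}, indexed by a matrix of working odds for the absent ties. Every such matrix gives an unbiased estimator. We prove deterministic variance bounds in terms of the spectral distance between this matrix and the adjacency matrix (Propositions~\ref{prop:rare} and~\ref{prop:gen}), and the analyst minimizes the bound. The formation model enters only the proof that the minimum is small. For a common adoption probability the same device handles every linear estimand over attainable exposures, with no smoothness in the dose-response function (Theorem~\ref{thm:gen}).

The closest earlier work is \citet{liwager}. They observed that the excess variance of weighting estimators lies along the leading eigenvectors of the expected adjacency matrix, and we build on that idea. Their principal-component balancing estimator targets the average indirect effect, under a low-rank graphon and smooth, independently sampled response functions. \citet{lu} give a design-based version for outcomes that are additive in the neighbors' treatments. Both methods remove a first-order term. The indicator of an exposure level has components of every order, and our correction cancels the leading parts of successive orders while preserving exact unbiasedness. Root-$N$ results at high degree are also known for the average \emph{direct} effect under weak pairwise interference \citep{liwager,park}.

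Design-based minimax theory is developed by \citet{kandiros} and \citet{karwa}. The latter treat dose-response contrasts on uniformly random bipartite graphs, where fixing the number of treated units removes the common fluctuation. We take the design as given and allow arbitrary link probabilities. Unbiased weights that depend on the whole assignment vector appear in \citet{sussman}, orthogonal expansions of Bernoulli designs in \citet{cortez}, and the choice of weights by a convex program for worst-case error in \citet{chen}. Methods that adjust for estimated latent positions \citep{mcfowland} allow confounded adoption, which we do not, but require a correct latent-variable model.

Section~\ref{sec:ex} gives an example and Section~\ref{sec:setup} the framework. Section~\ref{sec:main} presents the estimators and their rates, Section~\ref{sec:ext} the extensions, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{app}.

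\section{A Motivating Example}\label{sec:ex}

In the Ugandan data analyzed by \citet{liu}, 135 of 3,018 residents adopted a communication technology, and a resident has about fifteen ties. Every spillover effect in that study is measured against the mean outcome with no own adoption and no adopting neighbor. Consider this mean in a stylized version in which each resident adopts independently with probability $\pi$.

Write $D_j$ for adoption and $W_{ij}$ for the ties. The Horvitz--Thompson weight of unit $i$ is
\[
\frac{1-D_i}{1-\pi}\prod_{j\ne i}\Big\{1-W_{ij}\frac{D_j-\pi}{1-\pi}\Big\}.
\]
If a village happens to have few adopters, many of its residents receive positive weight together. Normalizing the weights within villages would address this. But the same thing happens within any clan, age group or unobserved circle whose members tend to share neighbors.

Now choose numbers $O_{ij}$ that vanish whenever $W_{ij}=1$, and use instead
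\begin{equation}\label{eq:zero}
\frac{1-D_i}{1-\pi}\prod_{j\ne i}\Big\{1-(W_{ij}-O_{ij})\frac{D_j-\pi}{1-\pi}\Big\}.
\end{equation}
This weight still vanishes if $i$ or a neighbor adopts, and it still has mean one. It is therefore unbiased for any outcomes and any choice of $O$. With $O_{ij}\ge0$, it gives more weight to an unexposed resident when many of the people she might have been tied to have adopted.

The covariance of these weights depends on the network through $W-O$. If links have probabilities $p_{ij}$ and we put $O_{ij}=p_{ij}/(1-p_{ij})$ on the absent ties, then $W-O$ has independent centered entries. Its operator norm is of order $\sqrt\lambda$, whereas that of $W$ is of order $\lambda$. Since $W$ is observed, we can search for an $O$ that does at least as well without knowing the $p_{ij}$. The rest of the paper extends this construction to other exposure levels, where no product formula like~(\ref{eq:zero}) is available.

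\section{Setup}\label{sec:setup}

\subsection{Notation}

There are $N$ units and an observed adjacency matrix $W\in\{0,1\}^{N\times N}$ with zero diagonal. Disjoint groups correspond to a block-diagonal $W$. Unit $i$ has neighbors $\Nb_i=\{j:W_{ij}=1\}$ and degree $n_i=|\Nb_i|$. Its adoption is $D_i\in\{0,1\}$, its number of adopting neighbors is $Z_i=\sum_jW_{ij}D_j$, and its exposure is $T_i=(D_i,Z_i)$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm of a matrix, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

\subsection{Potential outcomes and unconfoundedness of adoption}

\begin{assumption}[Exposure mapping]\label{a:exp}
Each unit has real potential outcomes $Y_i(d,z)$, and its observed outcome is $Y_i=Y_i(T_i)$.
\end{assumption}

\begin{assumption}[Unconfounded, independent adoption]\label{a:ad}
Given the covariates, the network and all potential outcomes, $D_1,\dots,D_N$ are independent with known probabilities $\pi_j=\Pr(D_j=1)\in(0,1)$.
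\end{assumption}

The $\pi_j$ may depend on covariates and on $W$, and Section~\ref{sec:est} lets them be estimated. Nothing is assumed about the relation between ties and potential outcomes. Unless stated otherwise, expectations and variances are over adoption alone, with everything else held fixed.

\subsection{Causal quantities of interest}

The dose-response function and the spillover effect of $z\ge1$ adopting neighbors without own adoption are
\[
\mu(d,z)=\frac1N\sum_iY_i(d,z),\qquad \tau(z)=\mu(0,z)-\mu(0,0).
\]
More generally, let $r_i(t)=\Pr(T_i=t)$ be the network-conditional score. A \emph{linear estimand} is
\begin{equation}\label{eq:theta}
\theta=\frac1N\sum_i\sum_tq_i(t)Y_i(t),
\end{equation}
where the coefficients are known and $q_i(t)=0$ whenever $r_i(t)=0$. Its minimax risk on the realized network is
\[
R(\theta)=\inf_{\tilde\theta}\ \sup_{|Y_i(t)|\le1}\E(\tilde\theta-\theta)^2.
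\]
The infimum is over all estimators, including biased and nonlinear ones and those that know how the network was formed.

\subsection{Network formation and rare adoption}

Let $\kappa\ge1$ be fixed. The numbers $\lambda$ and $\bar p$ may vary with $N$.

\begin{assumption}[Dyadic link formation]\label{a:net}
The network is undirected. Given an unobserved and possibly random symmetric matrix $P=(p_{ij})$ with zero diagonal, the links $\{W_{ij}\}_{i<j}$ are independent with probabilities $p_{ij}$. Moreover,
\[
\lambda\le\sum_jp_{ij}\le\kappa\lambda\ \text{ for all }i,\qquad \max_{i,j}p_{ij}\le\bar p\le\tfrac1{16},\qquad \lambda\ge C_0\log N,
\]
where $C_0$ is a sufficiently large absolute constant.
\end{assumption}

Within these bounds, $P$ can be any function of observed and latent attributes of units or pairs, and most of its entries can be zero. Potential outcomes may depend on $P$ and also on which links were realized.

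\begin{assumption}[Rare adoption]\label{a:rare}
For all $j$, $1/(\kappa\lambda)\le\pi_j\le\min(\kappa/\lambda,1/2)$.
\end{assumption}

This is the scaling under which zero, one or two adopting neighbors remain common exposures as degrees grow. The expected number of adopters is of order $N/\lambda$.

\section{A Corrected Weighting Approach}\label{sec:main}

\subsection{The limits of local weights}

Call an estimator $N^{-1}\sum_iw_iY_i$ \emph{local} if each $w_i$ depends on adoption only through $D_i$ and $(D_j)_{j\in\Nb_i}$, and does not depend on outcomes. Weighting by the network-conditional score is an example.

\begin{proposition}[Variance of local estimators]\label{prop:local}
Under Assumptions~\ref{a:exp} and~\ref{a:ad}, a local estimator that is unbiased for $\tau(z)$ for all potential outcomes has variance at least
\[
\Big(\frac1N\sum_i\E Z_i\Big)^2\Big/\sum_j\pi_j
\]
at the potential outcomes $Y_i(t)=\one\{t=(0,0)\}$.
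\end{proposition}

With degrees of order $\lambda$ and rare adoption this is of order $\lambda/N$, on every network. To do better, a unit's weight has to use the adoption of units that do not affect its outcome.

\subsection{Corrected weights under rare adoption}

Suppose $n_i\ge1$ for all $i$. For a matrix $O$, define
\[
A_{ij}=\frac{W_{ij}}{\sqrt{n_i}},\qquad V_{ij}=\frac{O_{ij}}{\sqrt{n_i}},\qquad \gamma=\|A-V\|,\qquad \delta=\max_i|V_i|,
\]
where $A_i$ and $V_i$ denote rows. We call $O$ an \emph{odds matrix} if it is nonnegative, $O_{ij}=0$ for $j\in\Nb_i\cup\{i\}$, and $\delta\le1$. It may depend on $W$ but not on adoption. The number $\gamma$ measures how much of the network's spectrum is left after subtracting $O$, and $\delta$ is small when each row of $O$ is spread thinly. Since $|A_i|=1$ and $A_i$ and $V_i$ have disjoint supports, $\gamma\ge1$.

Fix a level $z\le\min_in_i$. We start from the weight
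\[
K_i=\one\{T_i=(0,z)\}\Big/\Big\{\binom{n_i}{z}\prod_{j\in\Nb_i\cup\{i\}}\pi_j^{D_j}(1-\pi_j)^{1-D_j}\Big\},
\]
which has mean one and is the Horvitz--Thompson weight when the $\pi_j$ are equal. Let
\[
h_i(x)=\sum_{k=0}^z\frac{\binom zk}{\binom{n_i}k}\frac{(n_ix)^k}{k!},
\]
and let $g_{i0}=1,g_{i1},g_{i2},\dots$ be the Taylor coefficients of $1/h_i(x)$ at zero. For an integer $M\ge0$, the correction and the estimator are
\begin{equation}\label{eq:rare}
\begin{gathered}
G_i=\sum_{m=0}^Mg_{im}\,\frac{\mathrm d^m}{\mathrm dx^m}\prod_{j}\Big\{1+O_{ij}\frac{D_j-\pi_j}{1-\pi_j}\Big(1+\frac{x}{n_i\pi_j}\Big)\Big\}\bigg|_{x=0},\\
\hat\mu(0,z)=\frac1N\sum_iK_iG_iY_i.
\end{gathered}
\end{equation}
For $z=0$ the weight $K_iG_i$ has the form~(\ref{eq:zero}). Each $G_i$ is computed by multiplying $N$ linear polynomials and discarding powers above $M$.

\begin{proposition}[Variance on a fixed network]\label{prop:rare}
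Suppose Assumptions~\ref{a:exp}, \ref{a:ad} and~\ref{a:rare} hold and $\max(1,z,\lambda/4)\le n_i\le4\kappa\lambda$ for all $i$. Let $c_0=\{21\kappa(z+1)\}^{-2}$. For every odds matrix and every $M$ with $M\delta^2\le c_0$, the estimator~(\ref{eq:rare}) is unbiased for $\mu(0,z)$ and
\begin{equation}\label{eq:rarebound}
\var\hat\mu(0,z)\le C\,\big(\gamma^2+4^{-M}\|A\|^2\big)\,\frac1{N^2}\sum_iY_i(0,z)^2,
\end{equation}
where $C$ depends only on $\kappa$ and $z$.
\end{proposition}

No formation model appears in this statement, and the network may be directed. Taking $O=0$ gives the factor $\|A\|^2$, which is of order $\lambda$ on an undirected network. The correction replaces it by $\gamma^2$ and a remainder that decays geometrically in the order $M$.

\subsection{Corrected weights for a general estimand}

Now let $\pi_j=\pi$ for all $j$, with $\pi$ of any size, and let $\theta$ be a linear estimand. Put
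\[
H_i=\frac{q_i(T_i)Y_i}{r_i(T_i)},\qquad \sigma_i^2=n_i\pi(1-\pi),\qquad \zeta_i=\frac{Z_i-n_i\pi}{\sigma_i},\qquad \omega_i=1+|\zeta_i|+\frac1{\sigma_i}.
\]
The Horvitz--Thompson estimator is $N^{-1}\sum_iH_i$. Let $\chi_j=(D_j-\pi_j)/\sqrt{\pi_j(1-\pi_j)}$, and for a vector $a$ write
\[
a^{\diamond k}=k!\sum_{|S|=k}\ \prod_{j\in S}a_j\chi_j.
\]
The variables $A_i^{\diamond k}$, $0\le k\le n_i$, are the orthogonal polynomials of the binomial variable $Z_i$. Set $\phi_{ik}=A_i^{\diamond k}/\|A_i^{\diamond k}\|_2^2$ for $k\le n_i$ and $\phi_{ik}=0$ otherwise. Define functions of $Z_i$ recursively by $\psi_{i0}=1$ and $\psi_{im}=-\sum_{k=1}^m\phi_{ik}\psi_{i,m-k}$. The estimator of order $M$ is
\begin{equation}\label{eq:gen}
\hat\theta=\frac1N\sum_iH_i\sum_{m=0}^M\psi_{im}V_i^{\diamond m}.
\end{equation}
For $M=1$, the term $H_i$ is multiplied by $1-\sigma_i^{-2}(Z_i-n_i\pi)\sum_jO_{ij}(D_j-\pi)$.

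\begin{proposition}[Variance inequality for all linear estimands]\label{prop:gen}
Suppose Assumptions~\ref{a:exp} and~\ref{a:ad} hold with a common $\pi$, and $n_i\ge1$ for all $i$. For every odds matrix, every $M\ge1$ and every linear estimand, the estimator~(\ref{eq:gen}) is unbiased and
\begin{equation}\label{eq:genbound}
\var\hat\theta\le C_M\,\big(\gamma+\|A\|\delta^M\big)^2\,\frac1{N^2}\sum_i\E\big[H_i^2\omega_i^{2M}\big],
\end{equation}
where $C_M$ depends only on $M$.
\end{proposition}

The sum on the right contains no covariances between units. Without the factor $\omega_i^{2M}$, it is the second-moment bound that would apply if exposures were independent. That factor is bounded when $\sigma_i$ is bounded below and the exposure lies within a fixed number of standard deviations of its mean.

\subsection{Choosing the odds matrix without a formation model}

Both bounds can be minimized using the observed network alone.
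\begin{itemize}
\item For $\tau(z)$, choose $(O,M)$ to minimize $\gamma^2+4^{-M}\|A\|^2$ subject to $M\delta^2\le c_0$ and $M\le\lceil\log_2N\rceil$. Use this pair at both levels and set $\hat\tau(z)=\hat\mu(0,z)-\hat\mu(0,0)$.
\item For $\hat\theta$ with a given $M$, choose $O$ to minimize $\gamma+\|A\|\delta^M$.
\end{itemize}
For each $M$ these are convex problems over a compact set. The next lemma supplies a good feasible point, and it is the only step of the upper bounds that uses dyadic formation.

\begin{lemma}[The true odds are feasible]\label{lem:net}
Under Assumption~\ref{a:net} there is an event $\mathcal E$, determined by $(P,W)$ and of probability at least $1-1/N$, on which $\lambda/4\le n_i\le4\kappa\lambda$ for all $i$, $\|A\|^2\le64\kappa^2\lambda$, and
\[
O^*_{ij}=(1-W_{ij})\frac{p_{ij}}{1-p_{ij}}
\]
is an odds matrix with $\gamma\le C\sqrt\kappa$ and $\delta^2\le16\bar p$. The constant $C$ is absolute.
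\end{lemma}

The chosen matrix need not be close to $O^*$. It only has to achieve a bound at least as small, which it does by construction.

\subsection{What conditioning on the network can attain}

\begin{theorem}[Spillover effects under rare adoption]\label{thm:main}
Fix $z\ge1$ and suppose Assumptions~\ref{a:exp}--\ref{a:rare} hold with $\lambda\ge4z$. There are constants $c,C>0$, depending only on $\kappa$ and $z$, such that the following hold on $\mathcal E$.
\begin{enumerate}[label=(\alph*)]
\item For all potential outcomes simultaneously, $\hat\tau(z)$ is unbiased and
\[
\var\hat\tau(z)\le C\,\frac{1+\lambda e^{-c/\bar p}}{N}\cdot\frac1N\sum_i\big\{Y_i(0,z)^2+Y_i(0,0)^2\big\}.
\]
\item $R(\tau(z))\ge2/\{3(N+2)\}$.
\item For every $(N,\lambda,\bar p)$ for which Assumption~\ref{a:net} can hold, there is a matrix $P$ satisfying it for which $R(\tau(z))\ge\lambda e^{-8\kappa/\bar p}/N$.
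\end{enumerate}
\end{theorem}

\paragraph{The threshold.} If $\bar p\le c/\log\lambda$, parts (a) and (b) show that the minimax risk is of order $1/N$ and that $\hat\tau(z)$ attains it. This improves on every unbiased local estimator by a factor of order $\lambda$. If $\bar p\ge16\kappa/\log\lambda$, part (c) gives networks on which every estimator has worst-case risk at least $\sqrt\lambda/N$. These networks consist of villages small enough that some have no adopter.

\paragraph{How many adopters are needed.} Suppose $\bar p\le\kappa\lambda/N$, as under a bounded graphon. The expected number of adopters $\nu=\sum_j\pi_j$ then satisfies $\nu\le\kappa^2/\bar p$, so $\lambda e^{-c/\bar p}\le Ne^{-c\nu/\kappa^2}$. The root-$N$ rate is reached as soon as $\nu\ge(\kappa^2/c)\log N$. With this few adopters, unbiased local estimators have worst-case variance of order at least $1/\log N$.

\medskip
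The gain is not confined to rare adoption.

\begin{theorem}[General estimands]\label{thm:gen}
Suppose Assumptions~\ref{a:exp}--\ref{a:net} hold with a common $\pi$, and $\bar p\le\lambda^{-1/M}$ for a fixed integer $M\ge1$. On $\mathcal E$, for every linear estimand and all potential outcomes, $\hat\theta$ is unbiased and
\[
\var\hat\theta\le\frac{C}{N^2}\sum_i\E\big[H_i^2\omega_i^{2M}\big],
\]
where $C$ depends only on $\kappa$ and $M$. Suppose further that $\pi\in[\pi_0,1-\pi_0]$, where $\pi_0>0$ and $K>0$ are fixed, and that $\lambda$ exceeds a constant depending on $(\kappa,\pi_0,K)$. Then, up to constants depending on $(\kappa,M,\pi_0,K)$, the estimator attains $R(\theta)$, which is of order
\begin{enumerate}[label=(\alph*)]
\item $\sqrt\lambda/N$ for $N^{-1}\sum_iY_i(d,z_i)$, at integer levels with $|z_i-n_i\pi|\le K\sqrt\lambda$;
\item $1/N$ for the expected mean outcome under independent adoption with probability $\pi'$, where $|\pi'-\pi|\le K/\sqrt\lambda$;
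\item $\lambda/N$ for the average indirect effect $N^{-1}\sum_i\sum_{j\ne i}\{\E[Y_i\mid D_j=1]-\E[Y_i\mid D_j=0]\}$ of \citet{hu}.
\end{enumerate}
\end{theorem}

The upper bound in (c) is the rate that \citet{liwager} obtain for low-rank graphons and smooth responses. Here the responses may be arbitrary bounded functions of the count, such as thresholds, and may be chosen after the network is drawn.

\begin{remark}[Inference]
Let $\Sigma$ be the covariance matrix of the weights $(K_iG_i)_{i\le N}$. It does not involve outcomes, so it is known. If $|Y_i(0,z)|\le1$, Chebyshev's inequality shows that $\hat\mu(0,z)\pm(20\|\Sigma\|/N)^{1/2}$ has coverage at least $95\%$ in finite samples, whether or not Assumption~\ref{a:net} holds. Since~(\ref{eq:rarebound}) holds for all outcome vectors, it bounds $\|\Sigma\|$. The interval therefore has length $O(N^{-1/2})$ under the conditions of Theorem~\ref{thm:main} with $\bar p\le c/\log\lambda$. We do not prove asymptotic normality.
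\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Estimated adoption probabilities}\label{sec:est}

In observational data the adoption model has to be fitted. With about $N/\lambda$ adopters, the natural rate for its coefficients is $\sqrt{\lambda/N}$. This slower rate does not pass to the spillover effect.

\begin{proposition}[Parametric adoption model]\label{prop:est}
Consider a sequence of populations satisfying the conditions of Theorem~\ref{thm:main}, with $\mathcal E$ holding, $\bar p\le c/\log\lambda$ and $|Y_i(t)|\le1$, except that $\pi_j=\pi_j(\xi^*)$ for an unknown $\xi^*\in\mathbb R^k$, with $k$ fixed. Suppose that for $\xi$ in a fixed neighborhood of $\xi^*$ the known functions $\pi_j(\xi)$ satisfy Assumption~\ref{a:rare} and $|\pi_j(\xi)-\pi_j(\xi^*)|\le\kappa|\xi-\xi^*|/\lambda$. Let $\hat\xi-\xi^*=O_p(\sqrt{\lambda/N})$, and let $\tilde\xi$ be a point of the grid $\sqrt{\lambda/N}\,\mathbb Z^k$ nearest to $\hat\xi$. Then the estimator computed with $\pi_j(\tilde\xi)$ satisfies $\hat\tau(z)-\tau(z)=O_p(N^{-1/2})$.
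\end{proposition}

The rounding is Le Cam's discretization device. With estimated probabilities the estimator need not be exactly unbiased.

\subsection{Population effects}

Suppose the pairs $(Y_i(0,0),Y_i(0,z))$ are independent draws from a fixed law with finite second moments, related in any way to the ties. Then $\tau(z)$ is within $O_p(N^{-1/2})$ of its expectation, which is the population effect of \citet{liu}. The average of squared outcomes in Theorem~\ref{thm:main}(a) is $O_p(1)$. Hence, under the conditions of that theorem with $\bar p\le c/\log\lambda$, the estimator $\hat\tau(z)$ is also root-$N$ consistent for the population effect.

\subsection{Departures from dyadic formation}\label{sec:pert}

Suppose that, after the dyadic draw, undirected ties are added or removed in any way, with at most $\sqrt\lambda$ changes per unit. This allows for small family cliques and a limited amount of triadic closure. The proof of Lemma~\ref{lem:net} covers the modified network. Theorem~\ref{thm:main}(a)--(b) and Theorem~\ref{thm:gen} therefore hold for it, provided Assumptions~\ref{a:exp} and~\ref{a:ad} refer to the modified network.

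\section{Conclusion}\label{sec:conc}

Randomness in tie formation leaves a spectral property in the realized network, and that property can be found and used without knowing the formation process. Under a count exposure mapping and unconfounded, independent adoption, an analyst can condition on the network, allow ties to be confounded in any way, and still estimate spillovers at the root-$N$ rate. For dyadic networks with comparable degrees of at least logarithmic size and rare adoption, this is possible when link probabilities are below a small constant over $\log\lambda$, and it can fail when they exceed a large one.

The results have limits. The exposure mapping must be correct, and diffusion or latent confounding of adoption is excluded. Our constants are conservative, and we report no simulations, so the size of the gain in a sample like that of Section~\ref{sec:ex} remains to be measured. The corrected weights can be negative. Sharper intervals, and rates for networks with very unequal degrees, are left for future work.

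\appendix
\section{Proofs}\label{app}

\subsection{Preliminaries}

The products $\chi_S=\prod_{j\in S}\chi_j$ form an orthonormal basis for functions of adoption. We call $|S|$ the degree of $\chi_S$. The discrete Wick product \citep{holden} is the bilinear operation with $\chi_S\diamond\chi_{S'}=\chi_{S\cup S'}$ if $S\cap S'=\emptyset$, and $0$ otherwise. It is commutative and associative, and it agrees with the ordinary product on functions of disjoint sets of units.

Inside a Wick product we identify a vector $a$ with $\sum_ja_j\chi_j$. Its $k$th Wick power is then the $a^{\diamond k}$ defined in the text. Polynomials in $a$ are evaluated with Wick powers, and
\[
\exp^\diamond(a)=\sum_k\frac{a^{\diamond k}}{k!}=\prod_j(1+a_j\chi_j),\qquad \exp^\diamond(a)\diamond\exp^\diamond(b)=\exp^\diamond(a+b).
\]

\begin{lemma}\label{lem:tensor}
Let $F$ be a matrix with rows $f_i$.
\begin{enumerate}[label=(\alph*)]
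\item For tensors $t_i$ of a common order, $|\sum_if_i\otimes t_i|\le\|F\|(\sum_i|t_i|^2)^{1/2}$. The same holds with $f_i$ in any fixed position.
\item For scalars $y_i$ and vectors $a_{i2},\dots,a_{i\ell}$,
\[
\Big\|\sum_iy_i\,f_i\diamond a_{i2}\diamond\dots\diamond a_{i\ell}\Big\|_2\le\sqrt{\ell!}\,\|F\|\Big(\sum_iy_i^2\prod_{s=2}^\ell|a_{is}|^2\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Arrange the $t_i$ as the rows of a matrix $X$. The left side of (a) is the Frobenius norm of $F^\top X$, which gives (a). For (b), let $t=\sum_iy_if_i\otimes a_{i2}\otimes\dots\otimes a_{i\ell}$. The coefficient of $\chi_S$ is the sum of the $\ell!$ entries of $t$ indexed by the orderings of $S$. By Cauchy--Schwarz the squared $L^2$ norm is at most $\ell!\,|t|^2$, and (a) applies.
\end{proof}

We also use the following fact, which is immediate by induction. If $h_0=g_0=1$, $|h_k|\le a^k$ and $g_m=-\sum_{k=1}^mh_kg_{m-k}$, then for $m\ge1$
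\begin{equation}\label{eq:recip}
|g_m|\le\sum_{k=1}^m|h_k||g_{m-k}|\le(2a)^m.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:local} (local estimators)}

Let $X_i=w_i\one\{T_i=(0,0)\}$. Unbiasedness for all potential outcomes gives $\E X_i=-1$. By locality and independence,
\[
\operatorname{cov}\Big(X_i,\sum_jD_j\Big)=\operatorname{cov}(X_i,D_i+Z_i)=\E(D_i+Z_i)\ge\E Z_i,
\]
because $X_i(D_i+Z_i)=0$. At the stated outcomes the estimator is $N^{-1}\sum_iX_i$. Since $\var(\sum_jD_j)\le\sum_j\pi_j$, Cauchy--Schwarz gives the result. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:rare} (rare adoption)}

Write $y_i=Y_i(0,z)$, so that $K_iY_i=K_iy_i$. Constants depend only on $\kappa$ and $z$.

\paragraph{Step 1: unbiasedness.} The product in~(\ref{eq:rare}) has mean one for every $x$, so $\E G_i=g_{i0}=1$. It involves only units outside $\Nb_i\cup\{i\}$, so $G_i$ is independent of $K_i$. Thus $\E K_iG_i=1$, and it remains to bound $\|\sum_iy_i(K_iG_i-1)\|_2$.

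\paragraph{Step 2: factorization.} Let $\alpha_j=\{\pi_j/(1-\pi_j)\}^{1/2}$ and $\beta_j=\{\pi_j(1-\pi_j)\}^{-1/2}$. Then
\[
\frac{1-D_j}{1-\pi_j}=1-\alpha_j\chi_j,\qquad \frac{D_j}{\pi_j}=(1-\alpha_j\chi_j)\diamond(1+\beta_j\chi_j).
\]
Define vectors $u_i$, $v_i$ and $a_i$ by
\[
u_{ij}=\frac{W_{ij}\beta_j}{n_i},\qquad v_{ij}=\frac{O_{ij}\beta_j}{n_i},\qquad a_{ij}=(O_{ij}-W_{ij})\alpha_j.
\]
The weight $K_i$ is the average, over the subsets $S\subset\Nb_i$ of size $z$, of
\[
\Big\{\prod_{j\in\Nb_i\cup\{i\}}(1-\alpha_j\chi_j)\Big\}\diamond\prod_{j\in S}(1+\beta_j\chi_j).
\]
A given set of $k$ neighbors lies in a fraction $\binom zk/\binom{n_i}k$ of these subsets. The average of the second factor is therefore $h_i(u_i)$. The product in~(\ref{eq:rare}) equals $\exp^\diamond((O_{ij}\alpha_j)_j)\diamond\exp^\diamond(xv_i)$. Writing $g_i(x)=\sum_{m\le M}g_{im}x^m$, we obtain
\[
K_iG_i=(1-\alpha_i\chi_i)\diamond\exp^\diamond(a_i)\diamond h_i(u_i)\diamond g_i(v_i).
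\]
Consequently,
\begin{equation}\label{eq:four}
\begin{aligned}
K_iG_i-1={}&-\alpha_i\chi_i\diamond\exp^\diamond(a_i)\diamond h_i(u_i)\diamond g_i(v_i)\\
&+\{\exp^\diamond(a_i)-1\}\diamond h_i(u_i)\diamond g_i(v_i)\\
&+\{h_i(u_i)-h_i(v_i)\}\diamond g_i(v_i)\\
&+\{h_i(v_i)\diamond g_i(v_i)-1\}.
\end{aligned}
\end{equation}

\paragraph{Step 3: norms and coefficients.} Let $B=3\kappa$. The hypotheses give $\alpha_j\le1$, $\max_i\sqrt{n_i}\,\max_j\alpha_j\le B$ and $\max_j\beta_j/\min_i\sqrt{n_i}\le B$. The matrices $u$, $v$ and $a$ are obtained from $A$, $V$ and $V-A$ by rescaling rows and columns with these factors. Hence
\[
|u_i|\le B,\quad |v_i|\le B\delta,\quad |a_i|\le2B,\quad \|a\|\le B\gamma,\quad \|u-v\|\le B\gamma,\quad \|v\|\le B(\|A\|+\gamma).
\]
Since $\binom zk/\binom{n_i}k\le(z/n_i)^k$, the $k$th coefficient of $h_i$ is at most $z^k$. By~(\ref{eq:recip}), $|g_{im}|\le(2z)^m$. The condition $M\delta^2\le c_0$ implies
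\begin{equation}\label{eq:small}
2\sqrt3\,zB\delta\sqrt M\le\tfrac12.
\end{equation}

\paragraph{Step 4: the first three terms.} Expand these terms of~(\ref{eq:four}) into Wick monomials. In the third, use
\[
u_i^{\diamond k}-v_i^{\diamond k}=(u_i-v_i)\diamond\sum_{j=0}^{k-1}u_i^{\diamond j}\diamond v_i^{\diamond(k-1-j)}.
\]
Each monomial has a factor $\alpha_i\chi_i$, $a_i$ or $u_i-v_i$. In each case the matrix with these rows has norm at most $B\gamma$, as $\gamma\ge1$.

Group the monomials by the power $s$ taken from the exponential and the power $m$ taken from $g_i$, with $s=0$ for the third term. Each group has at most $C$ members, with coefficients at most $C(2z)^m/s!$. Apart from the factor just singled out, a member has $m$ factors $v_i$ from $g_i$ and at most $s+z$ other factors, each of norm at most $2B$. By Lemma~\ref{lem:tensor}(b), the three terms contribute at most
\[
C\gamma|y|\sum_{s\ge0}\sum_{m=0}^M\sqrt{(s+m+z+1)!}\ \frac{(2B)^s}{s!}\,(2zB\delta)^m.
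\]
Now $(s+m+z+1)!\le3^{s+m+z+1}s!\,m!\,(z+1)!$ and $m!\le M^m$. The double sum is therefore at most
\[
C\sum_{s\ge0}\frac{(2\sqrt3B)^s}{\sqrt{s!}}\ \sum_{m=0}^M\big(2\sqrt3\,zB\delta\sqrt M\big)^m,
\]
which is bounded by a constant in view of~(\ref{eq:small}).

\paragraph{Step 5: the remainder.} By the definition of $g_i$, the polynomial $h_ig_i-1$ contains only the powers $m$ with $M<m\le M+z$. By~(\ref{eq:recip}) their coefficients are at most $(2z)^m$ in absolute value. For these $m$ we have $m!\le2^mM!\,z!$. Apply Lemma~\ref{lem:tensor}(b) with $F=v$, and use $\delta\le1$. The fourth term contributes at most
\[
\|v\||y|\sum_{m=M+1}^{M+z}\sqrt{m!}\,(2z)^m(B\delta)^{m-1}\le C\|v\||y|\big(2\sqrt2\,zB\delta\sqrt M\big)^M\le C(\|A\|+\gamma)2^{-M}|y|.
\]
Adding the bounds of Steps 4 and 5, squaring and dividing by $N^2$ gives~(\ref{eq:rarebound}). \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:gen} (general estimands)}

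For $m\ge1$, $V_i^{\diamond m}$ has mean zero and is independent of $T_i$. Hence $\E\hat\theta=N^{-1}\sum_i\E H_i=\theta$. Write $Q_i=\E[H_i^2\omega_i^{2M}]$ and $L=M+1$, and let $e_i$ be the $i$th coordinate vector.

\paragraph{Step 1: bounds on the polynomials.} Let $s_i^2=n_i^{-1}\sum_{j\in\Nb_i}\chi_j^2=1+(1-2\pi)\zeta_i/\sigma_i$. Then $s_i\le1+(|\zeta_i|+\sigma_i^{-1})/2$, so $|\zeta_i|+s_i\le2\omega_i$. For complex $w$ we have $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. Thus, for complex $x$ with $|x|=1/(2\omega_i)$,
\[
\Big|\sum_k\frac{x^kA_i^{\diamond k}}{k!}\Big|=\prod_{j\in\Nb_i}\Big|1+\frac{x\chi_j}{\sqrt{n_i}}\Big|\le\exp\big(|x||\zeta_i|+|x|^2s_i^2/2\big)\le e.
\]
Cauchy's estimate gives $|A_i^{\diamond k}|\le e\,k!\,(2\omega_i)^k$ pointwise. For $1\le k\le n_i$,
\[
\|A_i^{\diamond k}\|_2^2=k!^2\binom{n_i}kn_i^{-k}\ge k!^2k^{-k}\ge k!\,e^{-k}.
\]
It follows that $|\phi_{ik}|\le(15\omega_i)^k$, and by~(\ref{eq:recip}) that $|\psi_{im}|\le(30\omega_i)^m$.

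\paragraph{Step 2: expansion.} The variables $\chi_i^\epsilon A_i^{\diamond k}$, with $\epsilon\in\{0,1\}$ and $0\le k\le n_i$, are an orthogonal basis for functions of $T_i$. Expanding $H_i\psi_{im}$ in this basis gives
\begin{equation}\label{eq:expand}
N\hat\theta=\sum_i\sum_{\epsilon=0}^1\sum_{k\ge0}\sum_{m=0}^Mc_i(\epsilon,k,m)\,\chi_i^\epsilon A_i^{\diamond k}V_i^{\diamond m},\qquad c_i(\epsilon,k,m)=\E[H_i\psi_{im}\phi_{ik}\chi_i^\epsilon].
\end{equation}
The three factors involve disjoint sets of units, so their product is also a Wick product. It is homogeneous of degree $\ell=\epsilon+k+m$. The terms with $\ell=0$ sum to $N\theta$.

\paragraph{Step 3: degrees $1\le\ell\le M$.} Here Step 1 and Cauchy--Schwarz give $|c_i(\epsilon,k,m)|\le30^M\sqrt{Q_i}$. For the terms with $\epsilon=1$, apply Lemma~\ref{lem:tensor}(b) with $F$ equal to the identity. For $\epsilon=0$, the recursion for $\psi_{im}$ gives $\sum_{k=0}^\ell c_i(0,k,\ell-k)=0$. Unit $i$'s terms of degree $\ell$ with $\epsilon=0$ therefore sum to
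\[
\sum_{k=1}^\ell c_i(0,k,\ell-k)\,\big(A_i^{\diamond k}-V_i^{\diamond k}\big)\diamond V_i^{\diamond(\ell-k)}.
\]
Factor out $A_i-V_i$ and apply Lemma~\ref{lem:tensor}(b) with $F=A-V$. All other factors have norm at most one. So the terms of degree $1,\dots,M$ in~(\ref{eq:expand}) have total $L^2$ norm at most $C_M\gamma(\sum_iQ_i)^{1/2}$.

\paragraph{Step 4: reducing higher degrees to degree $L$.} Fix $(\epsilon,k,m)$ with $\ell\ge L$, and let $f_i=c_i(\epsilon,k,m)\chi_i^\epsilon A_i^{\diamond k}V_i^{\diamond m}$. Write $f_i(S)$ for its coefficient on $\chi_S$, and set
\[
\rho_{ik}=|c_i(\epsilon,k,m)|\,\|A_i^{\diamond k}\|_2,\qquad b_i=e_i+A_i+V_i.
\]
If $f_i(S)\ne0$, then $S$ consists of $k$ neighbors of $i$, a set $S'$ of $m$ units outside $\Nb_i\cup\{i\}$, and $i$ itself if $\epsilon=1$. In that case
\[
f_i(S)^2=\rho_{ik}^2\binom{n_i}k^{-1}m!^2\prod_{j\in S'}V_{ij}^2.
\]
Let $J$ be a set of $L$ units, of which $k'$ are neighbors of $i$, and sum over $S\supset J$. The fraction of $k$-subsets of $\Nb_i$ that contain $k'$ given neighbors is at most $(k/n_i)^{k'}\le\ell^Ln_i^{-k'}$. Summing over the elements of $S'$ outside $J$ contributes a factor of at most one, since $|V_i|\le1$. As $\binom\ell L\ge(\ell/L)^L$,
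\[
\binom\ell L^{-1}\sum_{S\supset J}f_i(S)^2\le L^LM!^2\,\rho_{ik}^2\prod_{j\in J}b_{ij}^2.
\]
Every set of size $\ell$ contains $\binom\ell L$ sets $J$. Applying Cauchy--Schwarz for each $J$, and using $b_{ij}\ge0$,
\begin{align*}
\Big\|\sum_if_i\Big\|_2^2&\le\sum_{i,i'}\sum_{|J|=L}\binom\ell L^{-1}\sum_{S\supset J}|f_i(S)f_{i'}(S)|\\
&\le L^LM!^2\sum_{i,i'}\rho_{ik}\rho_{i'k}\langle b_i,b_{i'}\rangle^L
=L^LM!^2\,\Big|\sum_i\rho_{ik}\,b_i^{\otimes L}\Big|^2.
\end{align*}
The constant does not depend on $k$.

\paragraph{Step 5: conclusion.} We have the telescoping identity
\[
b_i^{\otimes L}=(2V_i)^{\otimes L}+\sum_{s=0}^{M}(2V_i)^{\otimes s}\otimes(e_i+A_i-V_i)\otimes b_i^{\otimes(M-s)}.
\]
Since $|b_i|\le2$ and $|2V_i|\le2\delta\le2$, Lemma~\ref{lem:tensor}(a) gives
\[
\Big|\sum_i\rho_{ik}\,b_i^{\otimes L}\Big|\le\big\{2^L\|V\|\delta^M+L2^M(1+\gamma)\big\}\Big(\sum_i\rho_{ik}^2\Big)^{1/2}.
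\]
The factor in braces is at most $C_M(\gamma+\|A\|\delta^M)$, because $\|V\|\le\|A\|+\gamma$ and $\gamma\ge1$.

For fixed $(\epsilon,m)$, different values of $k$ give different degrees and hence orthogonal terms. By Bessel's inequality and Step 1, $\sum_k\rho_{ik}^2\le\E[H_i^2\psi_{im}^2]\le30^{2M}Q_i$. Sum the squared norms over $k$, and then use the triangle inequality over the $2L$ pairs $(\epsilon,m)$. The terms of degree at least $L$ thus have total norm at most $C_M(\gamma+\|A\|\delta^M)(\sum_iQ_i)^{1/2}$. With Step 3 this proves~(\ref{eq:genbound}). \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:net} (the true odds)}

We use the following consequence of Corollary~3.12 and Remark~3.13 of \citet{bvh}. There is an absolute constant $C_1$ such that, if $X$ is a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by one in absolute value, then
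\[
\Pr\big(\|X\|\ge C_1\sigma+t\big)\le Ne^{-t^2/C_1}\quad(t\ge0),\qquad \sigma^2=\max_i\sum_j\E X_{ij}^2.
\]
In this proof, probabilities are over $W$ given $P$. The matrix $X=W-O^*$ has entries $(W_{ij}-p_{ij})/(1-p_{ij})$ and satisfies these conditions with $\sigma^2\le2\kappa\lambda$. Take $t=\sqrt\lambda$. With $\lambda_i=\sum_jp_{ij}$, Chernoff's bound gives $\Pr(n_i\notin[\lambda_i/2,2\lambda_i])\le2e^{-\lambda/8}$. For $C_0$ large, the event $\mathcal E$ that $\|X\|\le C\sqrt{\kappa\lambda}$ and $n_i\in[\lambda_i/2,2\lambda_i]$ for all $i$ therefore has probability at least $1-1/N$. We may also assume $\lambda\ge16$.

Suppose now that up to $\sqrt\lambda$ ties per unit are changed, as in Section~\ref{sec:pert}, and that $O^*$ is computed from the changed network. Then $X$ changes by a symmetric matrix with absolute row sums at most $2\sqrt\lambda$, and hence with norm at most $2\sqrt\lambda$. With or without such changes, on $\mathcal E$ we have $\lambda_i/4\le n_i\le4\lambda_i$. It follows that
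\[
\gamma\le\frac{2\|X\|}{\sqrt\lambda}\le C\sqrt\kappa,\qquad \|A\|^2\le\frac4\lambda\max_in_i^2\le64\kappa^2\lambda,\qquad |V_i|^2\le\frac{4\bar p\lambda_i}{n_i}\le16\bar p\le1.
\]
\hfill$\square$

\subsection{A lower bound for linear estimands}

\begin{lemma}\label{lem:lower}
Under Assumptions~\ref{a:exp} and~\ref{a:ad}, on every network and for every linear estimand,
\[
R(\theta)\ge\frac23\cdot\frac{\big[N^{-1}\sum_{i,t}|q_i(t)|\{1-r_i(t)\}\big]^2}{2+\sum_i\Pr\{q_i(T_i)\ne0\}}.
\]
\end{lemma}

\begin{proof}
We bound a Bayes risk. Draw $\eta$ uniformly from $[-1,1]$. Given $\eta$, let $Y_i(t)=\operatorname{sign}\{q_i(t)\}\,\varepsilon_{it}$, where the $\varepsilon_{it}\in\{-1,1\}$ are independent with mean $\eta$ and $\operatorname{sign}(0)=0$. The data reveal $n^*=\sum_i\one\{q_i(T_i)\ne0\}$ of these signs. Let $\Delta=N^{-1}\sum_i\sum_{t\ne T_i}|q_i(t)|$. Both $n^*$ and $\Delta$ are functions of $D$.

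The mean of $\theta$ given the data and $\eta$ is a function of the data plus $\Delta\eta$. Hence $\var(\theta\mid\text{data})\ge\Delta^2\var(\eta\mid\text{data})$. The Bayes risk for a binomial proportion with $n$ trials and a uniform prior is $1/\{6(n+2)\}$, so $\E[\var(\eta\mid\text{data})\mid D]=2/\{3(n^*+2)\}$. The Bayes risk for $\theta$ is therefore at least
\[
\frac23\,\E\frac{\Delta^2}{n^*+2}\ge\frac23\,\frac{(\E\Delta)^2}{\E n^*+2},
\]
by Cauchy--Schwarz. This is the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (spillover effects)}

(a) On $\mathcal E$ the degree conditions of Proposition~\ref{prop:rare} hold. By Lemma~\ref{lem:net}, the matrix $O^*$ is feasible together with
\[
M=\min\big(\lfloor c_0/(16\bar p)\rfloor,\ \lceil\log_2N\rceil\big).
\]
If the minimum is the first entry, then $4^{-M}\|A\|^2\le C\lambda e^{-c/\bar p}$. If it is the second, then $4^{-M}\|A\|^2\le1$, because the rows of $A$ have norm one and so $\|A\|^2\le N$. The minimized criterion is thus at most $C(1+\lambda e^{-c/\bar p})$. The chosen pair also satisfies the weaker constraint required at level zero. Apply Proposition~\ref{prop:rare} at levels $z$ and $0$, and use the triangle inequality.

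(b) For $\tau(z)$ we have $\sum_t|q_i(t)|\{1-r_i(t)\}=2-r_i(0,z)-r_i(0,0)\ge1$. Apply Lemma~\ref{lem:lower}.

(c) Assumption~\ref{a:net} requires $\lambda\le(N-1)\bar p$. So $s=\lceil\lambda/\bar p\rceil+1$ satisfies $\lambda\le s\le\min(N,2\lambda/\bar p)$. Divide the units into villages with sizes $N_g\in[s,2s)$. Let $p_{ij}=\lambda/(N_g-1)\le\bar p$ for distinct units in village $g$, and $p_{ij}=0$ across villages. This $P$ satisfies Assumption~\ref{a:net}. Since $1-\pi_j\ge e^{-2\pi_j}$, each village has no adopter with probability at least $e^{-4s\kappa/\lambda}\ge e^{-8\kappa/\bar p}$.

We now use the joint-missingness argument of \citet{karwa}. Give each village an independent uniform sign, let $Y_i(0,z)$ equal the sign of $i$'s village, and set all other potential outcomes to zero. Because $z\ge1$, the sign of a village with no adopter is not revealed, and it adds $(N_g/N)^2$ to the posterior variance of $\tau(z)$. The Bayes risk is at least $e^{-8\kappa/\bar p}\sum_g(N_g/N)^2\ge\lambda e^{-8\kappa/\bar p}/N$. \hfill$\square$

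\subsection{Proof of Theorem~\ref{thm:gen} (rates for general estimands)}

By Lemma~\ref{lem:net}, the minimized value of $(\gamma+\|A\|\delta^M)^2$ is at most $C(1+\lambda\bar p^M)\le2C$. Proposition~\ref{prop:gen} gives the first claim.

Under the further conditions, $\sigma_i\asymp\sqrt\lambda$. By Hoeffding's inequality each moment of $\omega_i$ is bounded by a constant. Also $1-r_i(t)\ge\pi_0$ for every $t$. Let outcomes be bounded by one and write $Q_i=\E[H_i^2\omega_i^{2M}]$. In each case the upper bound follows from a bound on $Q_i$ and the lower bound from Lemma~\ref{lem:lower}.

(a) By the de Moivre--Laplace local limit theorem, $r_i(d,z_i)\asymp\lambda^{-1/2}$. At this level $\omega_i$ is bounded, so $Q_i\le C\sqrt\lambda$. In Lemma~\ref{lem:lower} the numerator is at least $\pi_0^2$ and the denominator is at most $CN/\sqrt\lambda$, since $\lambda\le N$.

(b) Here $q_i$ is the law of $T_i$ under $\pi'$, and $q_i(T_i)/r_i(T_i)=\prod_{j\in\Nb_i\cup\{i\}}(1+x\chi_j)$ with $x=(\pi'-\pi)/\sqrt{\pi(1-\pi)}$. The fourth moment of this ratio is at most $(1+C/\lambda)^{n_i+1}\le C$. So $Q_i\le C$ by Cauchy--Schwarz. In Lemma~\ref{lem:lower} the numerator is at least $\pi_0^2$ and the denominator is at most $N+2$.

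(c) Here $q_i(d,z)=r_i(d,z)(z-n_i\pi)/\{\pi(1-\pi)\}$, so $Q_i\le C\lambda$. By H\"older's inequality, $\E|\zeta_i|\ge(\E\zeta_i^4)^{-1/2}\ge c$. Hence $\sum_t|q_i(t)|\ge c\sqrt\lambda$. The numerator in Lemma~\ref{lem:lower} is at least $c\lambda$ and the denominator is at most $N+2$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:est} (estimated adoption probabilities)}

Let $\mathbb P_\xi$ be the law of adoption under $\pi_j(\xi)$, and let $\hat\tau_\xi$ be the estimator computed with these probabilities. The pair $(O,M)$ and the target $\tau(z)$ do not depend on $\xi$. Fix $K$ and a nonrandom $\xi$ with $|\xi-\xi^*|\le K\sqrt{\lambda/N}$. Since $\lambda/N\le\bar p\to0$, this point lies in the stated neighborhood for large $N$. Theorem~\ref{thm:main}(a) gives $\E_\xi\{\hat\tau_\xi-\tau(z)\}^2\le C/N$. Moreover,
\[
\E_\xi\Big(\frac{\mathrm d\mathbb P_{\xi^*}}{\mathrm d\mathbb P_\xi}\Big)^2=\prod_j\Big[1+\frac{\{\pi_j(\xi^*)-\pi_j(\xi)\}^2}{\pi_j(\xi)\{1-\pi_j(\xi)\}}\Big]\le e^{2\kappa^3K^2}.
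\]
By Cauchy--Schwarz, $\E_{\xi^*}|\hat\tau_\xi-\tau(z)|\le e^{\kappa^3K^2}\sqrt{C/N}$. The ball of radius $K\sqrt{\lambda/N}$ around $\xi^*$ contains at most $(2K+1)^k$ grid points, so the largest error over these points is $O_p(N^{-1/2})$. The probability that $\tilde\xi$ falls outside the ball can be made arbitrarily small, for all large $N$, by taking $K$ large. \hfill$\square$

\end{document}
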